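# The Optimal Tradeoff between Cleaning Cost and Wear-Leveling in a Stochastic Model of Large-Scale SSDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Garbage collection (GC) in a solid-state drive (SSD) should copy few pages and erase all blocks equally often. Li, Lee and Lui derived the optimal tradeoff between these goals when GC does not affect the state of the drive, selects blocks only by their numbers of valid pages, and is judged by the fairness of one selection. We study the tradeoff without these three restrictions. Our drive has $N$ blocks of $k$ pages and one write frontier. Each block loses pages at a rate that is a nondecreasing function of its number of valid pages, as under uniform random writes. For fixed $k$, rates and load, we determine the least extra cleaning cost at which an online algorithm can always keep the erase counts within $\Delta$ of each other. Up to an additive error $O(\sqrt{\ln N/N})$, it is $\Theta(1/\Delta)$ at $k-1$ explicit critical loads and $\Theta(e^{-\gamma\Delta})$ at every other load, with an explicit exponent $\gamma$. We also obtain the tradeoff for the fairness index of the erase counts. A tunable *paced greedy algorithm (PGA)*, which is given the rates, attains the upper bounds.

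## 1. Introduction

An SSD writes pages but erases whole blocks. An update goes to a clean page and leaves an invalid copy behind. To recover space, GC selects a block, saves its valid pages, and erases it. The average number of pages saved is the *cleaning cost*. A block survives a limited number of erasures, so GC should also provide *wear-leveling*. These goals conflict whenever the cheapest block is already heavily worn.

Li, Lee and Lui [11, Theorem 3] gave the optimal tradeoff curve in the following setting. A fraction $\pi_i$ of the blocks hold $i$ valid pages, and GC selects each such block with probability $w_i/N$. Their theorem gives the maximum of the index $(\sum_iw_i^2\pi_i)^{-1}$ for each value of the cost $\sum_i iw_i\pi_i$. This setting has three restrictions.

First, $\boldsymbol\pi$ is the same for every algorithm, although reclaiming blocks changes which blocks are available later. Second, an algorithm cannot consult the erase counts. Third, the index describes one selection and not the accumulated wear. For example, round robin levels wear perfectly, yet each of its selections is deterministic. The experiments in [11, §6.5] evaluate the index on recorded erase counts, and we do the same.

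Other models let GC shape the state of the drive [3, 14]. The closest work, by Van Houdt [15], uses a mean field model to show that one particular algorithm keeps wear nearly equal at a low cost. To our knowledge, neither a lower bound on this extra cost for all algorithms nor its optimal order was known.

We find this order for a drive with one write frontier, in which the invalidation rate of a block is a nondecreasing function of its number of valid pages. Our contributions are as follows. All costs are stated up to an additive $O(\sqrt{\ln N/N})$.

- Outside $k-1$ critical loads, the optimal extra cost of keeping erase counts within $\Delta$ is $\Theta(e^{-\gamma\Delta})$. The upper and lower bounds have the same explicit $\gamma$. At the critical loads the extra cost is $\Theta(1/\Delta)$. The lower bounds cover randomized algorithms that use the whole history.
- Outside the critical loads, the fairness index can be kept at $1-O(\bar e^{-2})$ at no extra cost, where $\bar e$ is the mean erase count. At the critical loads, keeping it above $(1+\sigma^2/\bar e^2)^{-1}$ costs an extra $\Theta(1/\sigma)$.
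- We construct PGA, which attains the upper bounds and meets its wear guarantees on every sample path.

In §2 we define the model and derive its balance relations. In §3 we state the optimal tradeoff. In §4 we present and analyze PGA, and §5 gives numerical examples. We discuss related work in §6 and conclude in §7. The longer proofs are in the Appendix.

## 2. System Model

### 2.1 Model Formulation

We use the write-frontier model of [14]. As in the general workload of [11], the access rate of a block may depend on its number of valid pages.

The SSD has $N$ blocks of $k\ge2$ pages and stores $U=\lfloor uN\rfloor$ valid pages. We call $u\in(0,k)$ the *load*. A block with $v$ valid pages has one of them updated at rate $\mu_v$, where
$$0=\mu_0<\mu_1\le\mu_2\le\dots\le\mu_k .$$
Uniform random writes correspond to $\mu_v=v$.

All clean pages lie in one block, the *frontier*, and each update consumes one of them. GC is triggered when none is left. The algorithm selects any block, erases it, writes its valid pages back, and makes it the frontier. If this yields no clean page, GC is triggered again at once. At time 0 there is a clean page and all erase counts are zero.

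The *type* $X_n(t)$ of block $n$ is its number of valid or clean pages. An update lowers one type by one, and an erasure sets one type to $k$. We always have $U\le\sum_nX_n\le U+k$, with $\sum_nX_n=U$ when GC is triggered.

We generate the workload from independent Poisson clocks. Block $n$ has a clock of rate $\mu_i$ for each $1\le i\le k$. A ring of clock $i$ causes an update if $X_n=i$, and has no effect otherwise. There is one exception. If the block is the frontier and has $v<i$ valid pages, such a ring is *rejected* with probability $1-\mu_v/\mu_i$. The total rate of rejections is at most $\mu_k$.

A *GC algorithm* is any selection rule that depends on the past and on independent randomness, and has finitely many expected erasures in bounded time. We let it see all past rings. This adds no power, since a controller that knows the rates can itself sample the rings that cause no update.

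Throughout, $N$ is sufficiently large. The positive constants $c,C$ may change from line to line. They and the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$, $u$ and the rates.

### 2.2 Regular and Critical Loads

Let $T_j$ be a sum of independent exponential variables with rates $\mu_{j+1},\dots,\mu_k$. It is the time of an undisturbed descent from type $k$ to type $j$. For $0\le j<k$ define
$$m_j=\mathbb E T_j=\sum_{i>j}\frac1{\mu_i},\qquad u_j=\frac1{m_j}\sum_{i>j}\frac i{\mu_i},\qquad G(j)=\sum_{i>j}\frac{i-u}{\mu_i}=m_j(u_j-u).$$
Then $u_0<\dots<u_{k-1}=k$ and $u_j\ge j+1$. Put $u_{-1}=0$, and let $b$ be the integer with $u_{b-1}<u\le u_b$. In particular $u>b$.

We call the load *critical* if $u=u_b$, and *regular* otherwise. The critical loads are thus $u_0,\dots,u_{k-2}$. Define
$$\omega=\sum_{i>b}\frac{i-b}{\mu_i},\qquad r=\frac{u-b}{\omega},\qquad \mathcal C_0=b-\frac{\mu_bG(b)}{u-b}.\tag{1}$$

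We have $1/r=m_b+G(b)/(u-b)$. If $b\ge1$, then $G(b-1)<0$ gives $G(b)/(u-b)<1/\mu_b$. Hence, with $m_{-1}=\infty$,
$$m_b<1/r<m_{b-1}\ \text{ at a regular load},\qquad 1/r=m_b\ \text{ at a critical load}.\tag{2}$$

### 2.3 Flow Balance

Fix an algorithm and a time interval $I=(s,t]$. We use the following quantities, all measured over $I$.

- $A$ is the number of erasures, and $B_i$ is the number of erasures of blocks of type at least $i$.
- $J=\sum_{i\ge1}B_i$ is the number of pages copied.
- $D_i$ is the total time that blocks spend in type $i$.

An erasure is *early* if the block has type above $b$. The *penalty* is
$$P=B_{b+1}+\sum_{i<b}D_i .$$

**Lemma 1.** *There is a random variable $Z=Z(I)\ge0$ with $\mathbb EZ=O(\sqrt{N|I|}+|I|)$ such that*
$$A=rN|I|+\Theta(P)+O(N+Z),\qquad J=\mathcal C_0A+\Theta(P)+O(N+Z).$$
*Here $\Theta(P)$ denotes a quantity between $cP$ and $CP$. At a critical load, also $D_b=O(P+N+Z)$.*

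**Proof:** Let $L_i$ count the rings of clock $i$ that find their block in type $i$. Then $L_i-\mu_iD_i$ is a martingale increment with variance at most $\mu_kN|I|$. Let $Z$ be the sum of $|I|$, the number of rejections, and $\sum_i|L_i-\mu_iD_i|$. It has the stated mean. Write $\approx$ for equality up to $O(N+Z)$.

The number of blocks of type at least $i$ changes by at most $N$ over $I$. Therefore $\mu_iD_i\approx A-B_i$ for $i\ge1$. Also $\sum_iD_i=N|I|$ and $\sum_iiD_i\approx uN|I|$. Substitution gives
$$(u-b)N|I|\approx\omega A-\sum_{i>b}\frac{i-b}{\mu_i}B_i-\sum_{i<b}(b-i)D_i,\tag{3}$$
$$0\approx G(b)A+\sum_{i>b}\frac{u-i}{\mu_i}B_i-\sum_{i\le b}(u-i)D_i,\tag{4}$$
$$J\approx bA+\sum_{i>b}B_i-\sum_{i\le b}\mu_iD_i.\tag{5}$$
Since $B_i\le B_{b+1}$ for $i>b$, Equation (3) proves the first claim.

Let $\lambda=\mu_b/(u-b)$, and subtract $\lambda$ times (4) from (5):
$$J\approx\mathcal C_0A+\sum_{i>b}\Big(1-\frac{\lambda(u-i)}{\mu_i}\Big)B_i+\sum_{i<b}\big(\lambda(u-i)-\mu_i\big)D_i .$$
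Every coefficient in the two sums is positive because the rates are nondecreasing. This proves the second claim. The last claim follows from (4) with $G(b)=0$. ∎

## 3. Design Space of Online GC Algorithms

### 3.1 Metrics

The *cleaning cost* is the long-run number of copied pages per erasure:
$$\mathcal C=\limsup_{t\to\infty}\frac{\mathbb EJ(0,t]}{\mathbb EA(0,t]}.$$

Let $e_n(t)$ be the erase count of block $n$. Let $\bar e$ be the mean of these counts, and let $V=\frac1N\sum_n(e_n-\bar e)^2$. We measure wear by the *gap* $\max_ne_n-\min_ne_n$ and by the fairness index [8]
$$\mathcal W=\frac{(\sum_ne_n)^2}{N\sum_ne_n^2}=\frac1{1+V/\bar e^2}.$$

Let $\mathcal C^*_{\rm gap}(\Delta)$ be the infimum of $\mathcal C$ over algorithms whose gap is at most $\Delta$ after every erasure. Let $\mathcal C^*_{\rm fair}(\sigma)$ be the infimum over algorithms that have $\mathcal W\ge(1+\sigma^2/\bar e^2)^{-1}$ after every erasure. The latter condition is the same as $V\le\sigma^2$. A gap of at most $\Delta$ implies $V\le\Delta^2/4$.

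### 3.2 The Two Extremal Points

Round robin gives the best wear-leveling, with gap at most 1 and $V\le1/4$. Since erase counts are integers, $V$ is at least the squared distance from $\bar e$ to the nearest integer. So no algorithm keeps $1-\mathcal W=o(\bar e^{-2})$.

At the other extreme, the next result shows that no algorithm has cost below $\mathcal C_0-O(1/N)$. Under uniform writes, $\mathcal C_0$ is the known large-system cost of the greedy algorithm [3, 14].

**Corollary 1.** *For any algorithm, let $\rho=\limsup_t\mathbb EP(0,t]/(Nt)$. Then*
$$\mathcal C\ge\mathcal C_0+c\min\{\rho,1\}-C/N .$$
*If $\limsup_t\mathbb EA(0,t]/(Nt)\le r+x$ with $x\ge0$, then $\mathcal C\le\mathcal C_0+C(x+1/N)$.*

**Proof:** Let $\rho_t=\mathbb EP(0,t]/(Nt)$. For large $t$, Lemma 1 gives
$$\frac{\mathbb EA}{Nt}=r+\Theta(\rho_t)+O(1/N),\qquad\frac{\mathbb E[J-\mathcal C_0A]}{Nt}=\Theta(\rho_t)+O(1/N).$$
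Dividing the second relation by the first gives the lower bound. Under the hypothesis on $A$, the first relation gives $\rho=O(x+1/N)$, and the upper bound follows. ∎

### 3.3 The Optimal Tradeoff

At a regular load, let $\theta_+>0$ and $\theta_-\in(0,\mu_{b+1}/r)$ solve
$$\prod_{i=b}^k\Big(1+\frac{r\theta_+}{\mu_i}\Big)=e^{\theta_+},\qquad\prod_{i=b+1}^k\Big(1-\frac{r\theta_-}{\mu_i}\Big)=e^{-\theta_-}.\tag{6}$$
If $b=0$, put $\theta_+=\infty$ instead.

These equations say that $\mathbb Ee^{\theta_+(1-rT_{b-1})}=1$ and $\mathbb Ee^{\theta_-(rT_b-1)}=1$. By (2), both $1-rT_{b-1}$ and $rT_b-1$ have negative means. Their moment generating functions are strictly convex and tend to infinity at the right ends of their domains. So each root exists, and is unique and simple. Define $\gamma$ by
$$\frac1\gamma=\frac1{\theta_+}+\frac1{\theta_-}.$$
Finally, let $\delta_N=\sqrt{\ln N/N}$ and
$$\varepsilon(\Delta)=\begin{cases}e^{-\gamma\Delta}&\text{at a regular load,}\\ 1/\Delta&\text{at a critical load.}\end{cases}$$

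**Theorem 1.** *Fix $k$, the rates and the load as in §2.1. There are positive constants $c,C,\sigma_0,N_0$ such that the following hold for all $N\ge N_0$.*

*(a) For every integer $\Delta\ge1$,*
$$c\,\varepsilon(\Delta)-C\delta_N\ \le\ \mathcal C^*_{\rm gap}(\Delta)-\mathcal C_0\ \le\ C\,\varepsilon(\Delta)+C\delta_N .$$

*(b) At a regular load, $|\mathcal C^*_{\rm fair}(\sigma)-\mathcal C_0|\le C\delta_N$ for every $\sigma\ge\sigma_0$.*

*(c) At a critical load, for every $\sigma\ge1/2$,*
$$c/\sigma-C\delta_N\ \le\ \mathcal C^*_{\rm fair}(\sigma)-\mathcal C_0\ \le\ C/\sigma+C\delta_N .$$

**Proof:** The upper bounds are proved in §4.2, and the lower bounds in Appendix B. ∎

Lemma 1 suggests why there are two regimes. At a regular load, a block of type $b$ can be erased or kept without penalty. This free choice slows down worn blocks and speeds up fresh ones, so penalties come only from rare fluctuations. The roots $\theta_\pm$ describe these fluctuations in the two directions, and $\gamma$ results from the best division of the gap between them. At a critical load, time spent in type $b$ must also be paid for.

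## 4. Paced Greedy Algorithm

PGA simulates one virtual block for each real block, following the idea of Hong et al. [6]. Virtual erasures enter a queue, which the real drive serves only when it needs space.

### 4.1 Algorithm Details

**Virtual blocks.** The parameters are a pace $\nu>0$ and widths $a_+\ge0$, $a_->0$ with $a_++a_-=\Delta-1$. Virtual block $n$ has a type $\tilde X_n$ and a *lead* $Y_n$. Its type is lowered by the clocks of block $n$, with no rejections. Its lead decreases at speed $\nu$. It is erased as soon as
$$Y_n\le\begin{cases}-a_-&\text{if }\tilde X_n>b,\\ 0&\text{if }\tilde X_n=b,\\ a_+&\text{if }\tilde X_n<b.\end{cases}\tag{7}$$
An erasure sets $\tilde X_n=k$ and adds 1 to $Y_n$. Thus $Y_n\in[-a_-,a_++1]$, and the long-run erasure rate is $\nu$.

A cycle between erasures lasts at most $\Delta/\nu$. With probability at least $e^{-\mu_k\Delta/\nu}$ it ends at $Y_n=-a_-$. So $(\tilde X_n,Y_n)$ is regenerative and has a stationary law.

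Define the *virtual count* $\tilde e_n(t)=\lfloor Y_n(t)+\nu t\rfloor$. It increases by one exactly at virtual erasures, and the vector $\tilde e$ has gap at most $\Delta$. We call $\tilde e$ *admissible* if its standard deviation is at most a further parameter $\sigma_1$.

**The queue.** Let $q$ be the vector of real erase counts that would result from serving the whole queue. Besides single blocks, PGA appends two kinds of lists.

- A *sweep* lists every block once, in nondecreasing order of $q$.
- A *reset* first lists a block of smallest $q_n$ repeatedly, until all $q_n$ are equal. Then, in rounds $j=0,\dots,\Delta$, it lists each block with $\tilde e_n-\min\tilde e\ge j$.

A reset lists every block and makes $q-\tilde e$ a constant vector.

> **Algorithm 1: Paced Greedy Algorithm (PGA)**
>
> 1. At time 0, draw the virtual blocks independently from their stationary law. If $\tilde e$ is admissible, append a reset.
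> 2. When virtual block $n$ is erased and the new $\tilde e$ is admissible, append $n$ if the previous $\tilde e$ was admissible, and append a reset otherwise.
> 3. When GC is triggered, append a sweep if the queue is empty. Then remove the first entry of the queue and reclaim that block.

If one ring triggers both Steps 2 and 3, Step 2 goes first. The real drive never affects the virtual blocks, so they stay independent and stationary.

### 4.2 Performance Analysis of PGA

We first choose the parameters so that the mean virtual type slightly exceeds the load.

**Lemma 2.** *There are constants $\Delta_0$ and $v_0$ such that, for every integer $\Delta\ge\Delta_0$, one can choose $\nu,a_+,a_-$ with*
$$r\le\nu\le r+C\varepsilon(\Delta),\qquad\mathbb E\tilde X_n\ge u+\varepsilon(\Delta).$$
*At a regular load, also $\mathbb EY_n^2\le v_0$.*

**Proof:** See Appendix A. ∎

We use these parameters. We take $\sigma_1=\sqrt{v_0+2}+\frac12$ at a regular load, and $\sigma_1=\infty$ at a critical load.

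**Theorem 2.** *Let $N$ be large, $\Delta\ge\Delta_0$ and $\varepsilon(\Delta)\ge2k\delta_N$. After every erasure, PGA has gap at most $\Delta$ and $\sqrt V\le\sigma_1+\frac12$. Its cleaning cost is at most $\mathcal C_0+C\varepsilon(\Delta)$.*

**Proof:** *Wear.* After each single entry or completed list, $q$ differs by a constant vector from the latest admissible $\tilde e$, or from zero if there has been none. It remains to check the values of $q$ within a list.

During a sweep, the gap is at most the larger of 1 and its initial value. During the first part of a reset, it does not increase. During the second part, it is at most 1 in round 0 and at most $\Delta$ afterwards. In particular, a reset has at most $(2\Delta+1)N$ entries.

Up to a constant vector, each intermediate $q$ is a 0/1 vector plus one of $x$, $\max\{x,j\}$ or $\min\{x,j\}$. Here $x$ is zero or admissible, and $j$ is an integer. Truncation does not increase the standard deviation, and a 0/1 vector has standard deviation at most $\frac12$. The real count vector is always a current or earlier value of $q$, so both wear bounds hold.

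*Coupling.* While $\tilde e$ is admissible, every block outside the queue satisfies $X_n\ge\tilde X_n$. Indeed, each admissible period starts with all blocks in the queue. A block has type $k$ when its last entry leaves the queue. Rings preserve the inequality, whether rejected or not, and a virtual erasure puts the block back in the queue.

Hence a sweep is appended only if $\sum_n\tilde X_n\le U$ or $\tilde e$ is inadmissible. A sweep contains a block of type below $k$, so each update causes at most one sweep.

*Cost.* Write $\varepsilon=\varepsilon(\Delta)$. Hoeffding's inequality [5] gives, at any fixed time,
$$\Pr\Big(\sum_n\tilde X_n\le U+1\Big)\le e^{-N\varepsilon^2/(2k^2)}\le N^{-2}.$$

Inadmissible vectors occur only at a regular load, where our hypothesis gives $\Delta=O(\ln N)$. The standard deviation of $\tilde e$ is at most $(\frac1N\sum_nY_n^2)^{1/2}+\frac12$. So inadmissibility implies $\sum_nY_n^2>(v_0+2)N$. Since $Y_n^2\le\Delta^2\le N$, this sum still exceeds $(v_0+1)N$ after any one term is removed. By Hoeffding's inequality,
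$$\Pr\Big(\sum_nY_n^2>(v_0+1)N\Big)\le e^{-2N/\Delta^4}\le N^{-3}.$$

One of the two displayed events holds just before any update that causes a sweep. Updates have intensity at most $\mu_kN$. So sweeps add $O(1)$ expected entries per unit time.

A reset after time 0 requires a virtual erasure of some block $n$ while $\sum_{n'\ne n}Y_{n'}^2>(v_0+1)N$. By independence, resets occur at rate at most $\nu N^{-2}$. They also add $O(1)$ expected entries per unit time.

Single entries are added at rate at most $\nu N$, and every real erasure uses one entry. Therefore $\limsup_t\mathbb EA(0,t]/(Nt)\le\nu+O(1/N)$. Corollary 1 completes the proof. ∎

**Upper bounds in Theorem 1.** Theorem 2 proves (a) in its range of $\Delta$. For $\Delta<\Delta_0$, use round robin and enlarge $C$. For $\varepsilon(\Delta)<2k\delta_N$, run PGA with the largest $\Delta'$ such that $\varepsilon(\Delta')\ge2k\delta_N$. Then $\Delta'<\Delta$ and $\varepsilon(\Delta')=O(\delta_N)$. This last choice also proves (b), with $\sigma_0=\sigma_1+\frac12$. For (c), apply (a) with $\Delta=\lfloor2\sigma\rfloor$. ∎

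### 4.3 Deployment of PGA

PGA needs no additional frontier and moves data only during ordinary GC operations. Its wear guarantees do not depend on the workload. Its cost guarantee requires the rates $\mu_i$ to be known. We have not bounded the memory used by its queue.

## 5. Numerical Examples

The table evaluates (1) and (6) for uniform writes. The second row has the block size and the 15% over-provisioning used in the experiments of [11].

| $k$ | $u/k$ | $b$ | $r$ | $\mathcal C_0$ | $\theta_+$ | $\theta_-$ | $\gamma$ |
|---|---|---|---|---|---|---|---|
| 2 | 0.75 | 1 | 1 | 0.5 | 1.42 | 1.59 | 0.75 |
| 64 | 0.85 | 45 | 2.85 | 44.92 | 2.2 | 0.20 | 0.18 |

In the second row, four more units of gap roughly halve $e^{-\gamma\Delta}$. The exponent is small because the load $54.4$ is close to the critical load $u_{45}\approx54.45$.

## 6. Related Work

The tradeoff problem and the use of the fairness index for it are due to Li, Lee and Lui [11]. Their curve is exact for a fixed $\boldsymbol\pi$ and a single selection. Theorem 1 treats the same tradeoff with feedback from GC, arbitrary online algorithms and accumulated wear. Because the model and the index differ, it does not contradict their formula.

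Bux and Iliadis [3] and Desnoyers [4] analyze the cost of greedy GC under uniform writes, and Yang et al. [17] prove that greedy minimizes it. Van Houdt [14] gives a mean field model for a class of GC algorithms. Lemma 1 is a finite-$N$ form of the balance arguments in [3, 14]. Verschoren and Van Houdt [16] find numerically that uniform writes need little explicit wear-leveling. Van Houdt [15] enforces nearly equal wear and evaluates the resulting cost by a mean field model and by traces. Our work differs in proving a bound for all algorithms together with a matching construction.

Ben-Aroya and Toledo [1] and Lange et al. [10] give guarantees on the number of writes served before wear-out. They consider worst-case request sequences, whereas we study the extra cost over the optimum for a stochastic workload.

Two ideas in PGA come from other areas. Following independent simulated processes is the approach of Hong et al. [6] to restless bandits. We add the queue, which transfers the wear constraint exactly to the real drive. Switching between two speeds around a target level, as in (7), is used for buffers by Berry and Gallager [2] and Neely [12]. Onyeze et al. [13] prove a related transition from inverse-linear to exponential loss for one store of fixed capacity. In our problem, $N$ counts share a window whose position the algorithm controls, and the lower bound must allow for this.

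## 7. Conclusions

We studied an SSD with one write frontier and nondecreasing invalidation rates. As $N\to\infty$, keeping the erase counts within $\Delta$ costs an extra $\Theta(e^{-\gamma\Delta})$ at regular loads and $\Theta(1/\Delta)$ at critical loads. At regular loads, the minimum cleaning cost is compatible with a fairness index of optimal order. We have not determined the leading constants, and the model does not cover workloads in which individual pages are persistently hot or cold.

## Appendix

We use two facts about a random walk $S_l$ with $S_0=0$ and i.i.d. non-lattice increments $\xi$. Suppose that $\mathbb E\xi<0$, and that some $\theta>0$ satisfies $\mathbb Ee^{\theta\xi}=1$ and $\mathbb E|\xi|e^{\theta\xi}<\infty$.

- **Kingman's bound [9].** For $x\ge0$, $\Pr(\sup_lS_l\ge x)\le e^{-\theta x}$.
- **Iglehart's theorem [7].** As $x\to\infty$, the probability that the walk exceeds $x$ before returning to $(-\infty,0]$ is asymptotic to a positive constant times $e^{-\theta x}$.

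## A. Proof of Lemma 2

Consider one stationary virtual block. Let $\pi_i=\Pr(\tilde X=i)$, let $\alpha_j$ be the rate of erasures at type $j$, and let $\beta_i=\sum_{j\ge i}\alpha_j$. Flow balance gives
$$\mu_i\pi_i=\nu-\beta_i=\sum_{j<i}\alpha_j,\qquad1\le i\le k.\tag{8}$$

The law of the process is unchanged if we draw an independent descent for each cycle. Let $\zeta$ and $\zeta'$ be the leads just before two consecutive erasures, in the stationary embedded chain. Let $T_b\le T_{b-1}$ be the descent times drawn for the cycle between them.

### A.1 Regular Loads

Write $\varepsilon=e^{-\gamma\Delta}$. Take $a_\pm=\gamma(\Delta-1)/\theta_\pm$ and $\nu=r+\Lambda\varepsilon$, with a constant $\Lambda$ chosen below. Put $\xi^+=1-\nu T_{b-1}$ and $\xi^-=\nu T_b-1$. If $b=0$, then $\zeta\le0$ and no type is below $b$, so we omit the sign $+$. Rule (7) gives
$$(\pm\zeta')^+=\min\{a_\pm,\ (\pm\zeta+\xi^\pm)^+\}.$$

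We iterate this recursion backwards, using that $\zeta$ is bounded and that $\mathbb E\xi^\pm<0$ for $\nu$ near $r$. It follows that $\pm\zeta$ and $\pm\zeta+\xi^\pm$ are each stochastically dominated by the supremum of a walk with increments $\xi^\pm$.

Let $\theta_\pm(\nu)$ be the roots in (6) with $\nu$ in place of $r$. They are smooth near $r$ by the implicit function theorem. So for each $\Lambda$ and all large $\Delta$, we have $\nu\le r+1$ and $|\theta_\pm(\nu)-\theta_\pm|\le1/\Delta$. Kingman's bound yields
$$\Pr(\pm\zeta+\xi^\pm>a_\pm)\le e^{1+\gamma}\varepsilon .$$

A cycle ends early only if $-\zeta+\xi^->a_-$. Its time below type $b$ is $(\zeta+\xi^+-a_+)^+/\nu$, which is at most $1/\nu$. Cycles occur at rate $\nu$, so
$$\beta_{b+1}\le\nu e^{1+\gamma}\varepsilon,\qquad\Pr(\tilde X<b)\le e^{1+\gamma}\varepsilon .$$
Using (8) and $u-b=\omega r$, we obtain
$$\mathbb E\tilde X-u=\omega(\nu-r)-\sum_{i>b}\frac{i-b}{\mu_i}\beta_i-\sum_{i<b}(b-i)\pi_i\ \ge\ (\omega\Lambda-C)\varepsilon ,$$
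where $C$ does not depend on $\Lambda$. Choose $\Lambda=(C+1)/\omega$, and then choose $\Delta_0$.

Finally, averaging over a cycle gives
$$\mathbb EY^2=\mathbb E\int_{\zeta'}^{\zeta+1}y^2\,dy=\mathbb E\big[\zeta^2+\zeta+\tfrac13\big].$$
This is bounded uniformly in large $\Delta$, by Kingman's bound for $\pm\zeta$.

### A.2 Critical Loads

Take $a_+=0$, $a_-=\Delta-1$ and $\nu=r(1+\eta)$, where $\eta=\Lambda/\Delta$. We assume $\eta\le1$. The constants below do not depend on $\Lambda$.

Since $G(b)=0$, Equation (8) gives
$$\mathbb E\tilde X-u=\sum_{b<j<k}\alpha_jG(j)-\sum_{i\le b}(u-i)\pi_i.\tag{9}$$
Here $b\le k-2$, and $G(j)>0$ for $b<j<k$.

*The first sum.* By (8), $1\ge\sum_{i>b}\pi_i\ge m_b(\nu-\beta_{b+1})$. Thus $\beta_{b+1}\ge\nu-r=r\eta$.

A cycle ends at a type $j>b$ exactly when its descent is in type $j$ at time $\tau=(\zeta+1+a_-)/\nu\ge1/\nu$. Given $\tau$, type $k$ has probability $e^{-\mu_k\tau}$. Type $k-1$ has probability at least $\mu_k\tau e^{-\mu_k\tau}$, because $\mu_{k-1}\le\mu_k$. Hence $\alpha_k\le(\nu/\mu_k)\alpha_{k-1}$. So $\sum_{b<j<k}\alpha_j\ge c\beta_{b+1}$, and the first sum in (9) is at least $c_1\eta$.

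*The second sum.* Put $\xi=1-\nu T_b$, so that $\mathbb E\xi=-\eta$. Then $\zeta'$ is the projection of $\zeta+\xi$ onto $[-a_-,0]$. Let
$$o_+=\mathbb E(\zeta+\xi)^+,\qquad o_-=\mathbb E(-a_--\zeta-\xi)^+ .$$
Stationarity gives $o_-=o_++\eta$. Averaging over a cycle gives $\Pr(\tilde X\le b)=o_+$.

Let $\theta=\eta/\mathbb E\xi^2$, which is at most 1 for large $\Delta$. Since $\xi\le1$ and $e^x\le1+x+x^2$ for $x\le1$, we have $\mathbb Ee^{\theta\xi}\le1$. Stationarity and convexity now give
$$0\ge\mathbb E\big[e^{\theta(\zeta+\xi)}-e^{\theta\zeta'}\big]\ge\theta\,\mathbb E\big[e^{\theta\zeta'}(\zeta+\xi-\zeta')\big]=\theta\,(o_+-e^{-\theta a_-}o_-).$$
Thus $o_+\le\eta/(e^{\theta a_-}-1)$, and $\theta a_-\ge c_2\Lambda$. Substituting in (9),
$$\mathbb E\tilde X-u\ge\frac\Lambda\Delta\Big(c_1-\frac u{e^{c_2\Lambda}-1}\Big).$$
This is at least $1/\Delta$ for a sufficiently large constant $\Lambda$. We then choose $\Delta_0$. ∎

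## B. Proof of the Lower Bounds

The lower bound in Theorem 1(b) is part of Corollary 1. For the others, we compare erase counts with quantities that depend only on the clocks.

### B.1 Runs and Faults

A *$j$-run* of a block is a sequence of rings of its clocks $k,k-1,\dots,j+1$, in this order. Other rings may occur in between. Let $K_n^j(s,t)$ be the maximum number of $j$-runs of block $n$ in $(s,t]$, each starting after the previous one ends. Completing each run as early as possible attains the maximum. So $t\mapsto K_n^j(s,t)$ is a renewal process with interarrival law $T_j$. These processes are independent across blocks.

Let $b'=b-1$ at a regular load and $b'=b$ at a critical load. A *fault* of a block is an early erasure, a rejected ring, or a ring of clock $k$ that finds the block in a type at most $b'$. Let $F_n(I)$ and $A_n(I)$ count the faults and erasures of block $n$ in $I$.

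Faults of the third kind have expected number $\mu_k\sum_{i\le b'}\mathbb ED_i$. So Lemma 1 gives
$$\varphi:=\limsup_{t\to\infty}\frac1{Nt}\sum_n\mathbb EF_n(0,t]\le C(\rho+1/N).\tag{10}$$
By Corollary 1, it suffices to bound $\varphi$ or $\rho$ from below.

**Lemma 3.** *On every interval, $A_n\le K_n^b+1+F_n$. If $b'\ge0$, also $A_n\ge K_n^{b'}-1-F_n$.*

**Proof:** If the second of two consecutive erasures is not early, a $b$-run lies between them. This gives the first inequality.

For the second, take $K=K_n^{b'}$ successive runs, starting at $s_1<\dots<s_K$. Suppose that $[s_l,s_{l+1})$ contains no erasure and no rejected ring of the block. After the ring of clock $i$ in run $l$, the type is at most $i-1$, by downward induction on $i$. Hence the ring at $s_{l+1}$ finds a type at most $b'$ and is a fault. Each $l<K$ therefore accounts for a distinct erasure or fault. ∎

### B.2 Critical Loads

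Suppose that $V\le\sigma^2$ at all times, where $\sigma\ge1/2$. For any blocks $n,n'$ and $I=(s,t]$, Lemma 3 gives
$$|K_n^b-K_{n'}^b|\le|e_n(t)-e_{n'}(t)|+|e_n(s)-e_{n'}(s)|+2+F_n+F_{n'} .$$
Average over all $N^2$ pairs. The average of $|e_n-e_{n'}|$ is at most $\sqrt{2V}$. For $n\ne n'$ and large $\ell=|I|$, the renewal central limit theorem and Fatou's lemma give $\mathbb E|K_n^b-K_{n'}^b|\ge c\sqrt\ell$.

Averaging also over consecutive intervals of length $\ell$, we get
$$c\sqrt\ell\le2\sqrt2\,\sigma+2+2\varphi\ell\le7\sigma+2\varphi\ell .$$
Take $\sqrt\ell$ to be a sufficiently large constant multiple of $\sigma$. Then $\varphi\ge c/\sigma$, which proves the lower bound in (c). Taking $\sigma=\Delta/2$ proves the lower bound in (a) at critical loads. ∎

### B.3 Rare Excursions at Regular Loads

For one block, define
$$H^+(s,t)=K^{b-1}(s,t)-r(t-s),\qquad H^-(s,t)=r(t-s)-K^b(s,t).$$
If $b=0$, we use only the sign $-$.

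We need disjoint intervals on which $H^\pm$ is large. It is important that each interval is selected using only the clocks after its starting time.

**Lemma 4.** *Fix a sign, and write $H=H^\pm$ and $\theta=\theta_\pm$. Let $h$ be sufficiently large and $M=\lceil h^2\rceil$. There are events $R(s,t)$, indexed by integers $0\le s<t\le s+M$, with the following properties.*

1. *$R(s,t)$ depends only on the block's clocks after time $s$, and implies $H(s,t)\ge h$.*
2. *The intervals $(s,t]$ for which $R(s,t)$ occurs are disjoint.*
3. *$\Pr(R(s,t))=p_{t-s}$ depends only on $t-s$, and $\sum_{l=1}^Mp_l\ge ce^{-\theta h}$.*

**Proof:** Let $\mathcal G_s$ be the event that $H(s,t)\ge h$ for some integer $t\in(s,s+M]$. Let $R(s,t)$ be the event that $t$ is the first such integer and that none of $\mathcal G_{s+1},\dots,\mathcal G_{s+M}$ occurs. Properties 1 and 2 and shift invariance follow from this definition.

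Let $Q=\Pr(\mathcal G_1\cup\dots\cup\mathcal G_M)$. This union is determined by time $2M$, so it is independent of $\mathcal G_{2M+1}\cup\dots\cup\mathcal G_{3M}$. Suppose that the first union occurs and the second does not. Then the last $s\le2M$ for which $\mathcal G_s$ occurs starts an event $R(s,t)$. Hence
$$2M\sum_lp_l\ge Q(1-Q).\tag{11}$$

Let $1=\tau_0<\tau_1<\cdots$ be the epochs of the relevant renewal process started at time 1. Put $S_l=\pm(l-r(\tau_l-1))$. By (6), this walk has exponent $\theta$. For both signs, $H(1,t)\le1+\sup_lS_l$. Kingman's bound gives $Q\le Me^{-\theta(h-1)}\le\frac12$.

For a lower bound on $Q$, suppose that $S_{l'}-S_l\ge h+2r$ for some $l<l'$ with $\tau_{l'}\le M$. Round the endpoints of $(\tau_l,\tau_{l'}]$ to integers, outwards for the sign $+$ and inwards for the sign $-$. The number of runs is monotone in the interval, and the length changes by at most 2. For the sign $-$, the original length exceeds 2. So the rounded interval $(s,t]$ is nonempty and has $H(s,t)\ge h$. Thus $\mathcal G_s$ occurs for some $1\le s\le M$.

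Cut the walk into i.i.d. excursions at its weak descending ladder epochs. By Iglehart's theorem, each excursion rises by $h+2r$ with probability at least $ce^{-\theta h}$.

An excursion has more than $l$ steps with probability at most $\Pr(S_l>0)\le e^{-cl}$. The interarrival times also have exponential tails, so the duration of an excursion has an exponential moment. By Chernoff's bound, for a small constant $c_3$, the first $\lfloor c_3M\rfloor$ excursions end by time $M$ except with probability $e^{-cM}$. Therefore, for large $h$,
$$Q\ge1-(1-ce^{-\theta h})^{\lfloor c_3M\rfloor}-e^{-cM}\ge c'Me^{-\theta h}.$$
Together with (11), this proves property 3. ∎

### B.4 Completion of the Proof

Consider a regular load and an algorithm with gap at most $\Delta$. Write $\varepsilon=e^{-\gamma\Delta}$. Since $\mathcal C^*_{\rm gap}$ is nonincreasing, we may assume that $\Delta$ exceeds any fixed constant. If $\varepsilon<1/N$ or $\rho\ge\varepsilon$, Corollary 1 already gives the result. So we also assume $\Delta=O(\ln N)$ and $\rho<\varepsilon$.

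By Lemma 1, there is a constant $\kappa$ such that $P(s,t]\le N$ and $Z(s,t]\le N$ imply
$$|\bar e(t)-\bar e(s)-r(t-s)|\le\kappa.\tag{12}$$
Apply Lemma 4 to every block with $h_\pm=\gamma\Delta/\theta_\pm+\kappa+2$. We obtain events $R_n^\pm(s,t)$ with $\sum_lp_l^\pm\ge c\varepsilon$. Let $M=O(\Delta^2)$ be the larger of the two window lengths.

*Steady times.* Call an integer $t\ge M$ *steady* if (12) holds for all integers $s\in[t-M,t)$. Apply Markov's inequality to $P(t-M,t]$ and to each $Z(s,t]$. In the long run, the average probability that $t$ is not steady is at most
$$M\rho+CM\big(\sqrt{M/N}+M/N\big).$$
This is at most $\frac12$ for large $\Delta$ and $N$.

*Faults forced by an excursion.* Let $d_n=e_n-\bar e$. Since $\gamma\Delta/\theta_++\gamma\Delta/\theta_-=\Delta$, at each time $t$ at least one sign satisfies
$$\pm d_n(t)\le\gamma\Delta/\theta_\pm\quad\text{for all }n.\tag{13}$$
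If $b=0$, the sign $-$ always does.

Suppose that $t$ is steady, that (13) holds, and that $R_n^\pm(s,t)$ occurs. Lemma 3 and (12) give
$$F_n(s,t]\ \ge\ H^\pm(s,t)-1-\kappa\mp\big(d_n(t)-d_n(s)\big)\ \ge\ 1\pm d_n(s).\tag{14}$$

*Summing over blocks.* For each sign, whether or not it satisfies (13), define
$$\Xi^\pm(s,t)=\sum_n\mathbf 1\{R_n^\pm(s,t)\}\,\big(1\pm d_n(s)\big).$$
Given the history up to time $s$, the indicators are independent with common mean $p=p^\pm_{t-s}$. We have $\sum_nd_n(s)=0$ and $|d_n|\le\Delta$. So $\Xi^\pm$ has conditional mean $Np$ and conditional variance at most $Np(1+\Delta^2)$. The inequality $(x-a)^+\le x^2/(4a)$ gives
$$\mathbb E\big(Np/2-\Xi^\pm(s,t)\big)^+\le\Delta^2.\tag{15}$$
This also holds trivially if $p=0$.

At a steady time, use (14) for a sign that satisfies (13). Fault counts are nonnegative, so for every $t\ge M$ and on every sample path,
$$\sum_{\pm,\,s,\,n}\mathbf 1\{R_n^\pm(s,t)\}F_n(s,t]\ \ge\ cN\varepsilon\,\mathbf 1\{t\text{ is steady}\}-\sum_{\pm,\,s}\big(Np^\pm_{t-s}/2-\Xi^\pm(s,t)\big)^+ .$$

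Sum over $M\le t\le T$. By property 2 of Lemma 4, each fault is counted at most once for each sign. Take expectations, apply (15), divide by $NT$, and let $T\to\infty$:
$$2\varphi\ge\frac{c\varepsilon}2-\frac{2M\Delta^2}N .$$
The last term is $O(\ln^4N/N)=O(\delta_N)$. By (10) and Corollary 1,
$$\mathcal C\ge\mathcal C_0+ce^{-\gamma\Delta}-C\delta_N .$$
This completes the proof of Theorem 1. ∎
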